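\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\lar}{\leftarrow}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\bd}{\mathit{bd}}
\newcommand{\hs}{\mathit{hset}}
\newcommand{\n}{\mathbf{not}}
\newcommand{\on}{\mathit{on}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\SM}{\mathit{SM}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The cost of making logic programs with monotone abstract constraint atoms definite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study translations of logic programs with monotone abstract constraint atoms into \emph{definite} programs, whose heads offer no choice. The translations must preserve stable models, and size counts occurrences of constraint atoms. If cardinality constraints are available, every program over $n$ atoms has a polynomial-size translation with $\lceil\log_2(n+1)\rceil$ new atoms. We show that this number cannot be lowered in general, even when the stable models form an antichain, so that a translation without new atoms exists. Whenever $2^t<n$, there is such a program, of polynomial size, whose translations with $t$ new atoms have size $\Omega(2^{n-2^t}/n^4)$. Its constraints are obtained probabilistically, and a translation may use them together with all monotone weight constraints. We also give explicit positive disjunctive programs that are hard to translate into definite programs with monotone weight constraints. Some of them have linear size and require size $2^{\Omega(n)}$ without new atoms. Others require $\log_2 n-O(\log\log n)$ new atoms for polynomial size. All the bounds are unconditional.
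\end{abstract}

\section{Introduction}

In this paper, we measure how much a logic program gains from having constraint atoms in the heads of its clauses. We show that logarithmically many new atoms can replace such heads at polynomial cost, and that with one new atom fewer the cost can be exponential.

Marek, Niemel\"a and Truszczy\'nski \cite{mnt} developed a theory of programs built from a class $\F$ of monotone constraints. It covers normal programs, programs with weight constraints \cite{sns}, and disjunctive programs under the possible-model semantics \cite{si}. They single out constraints in the heads as the feature that separates their formalism from other treatments of aggregates, such as \cite{dpb}. This feature makes the one-step provability operator nondeterministic. They also identify the \emph{definite} programs, for which the operator is deterministic and the algebraic theory of normal programs applies unchanged. It is natural to ask how much of the formalism this simpler fragment captures.

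There is one evident obstacle. The stable models of a definite program form an antichain, while those of a general program may be nested. The usual remedy is to add a complementary atom for each atom that can be chosen (cf.\ \cite{fl}). We are interested in what remains when the obstacle is absent. Cholewi\'nski and Truszczy\'nski \cite{ct} proved that every finite antichain of finite sets is the family of stable models of a normal program, and they raised the question of how concise such programs can be.

Several results bear on that question. Eiter, Fink, Tompits and Woltran \cite{eftw} showed that disjunction cannot be eliminated in polynomial size unless the polynomial hierarchy collapses. Their argument rests on a difference in the complexity of reasoning, and no such difference separates programs with weight constraints from definite ones. The lower bound of Lifschitz and Razborov \cite{lr} on translating programs into formulas is conditional, too. Shen and Zhao \cite{sz} proved unconditionally that parity requires exponential size in normal programs extended with double negation. However, parity is not an antichain and, as they note, it becomes easy with cardinality constraints and choice rules. We know of no earlier unconditional lower bound for eliminating choice when the target program may use weight constraints.

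Our starting point is an upper bound. If $\F$ contains the cardinality constraints, then $\lceil\log_2(n+1)\rceil$ new atoms suffice to make any $\F$-program over $n$ atoms definite, with polynomial growth in size (Theorem~\ref{upper}). Our main result shows how little this can be improved. For $2^t<n$, we construct a class $\F$ and a polynomial-size $\F$-program whose stable models form an antichain, but for which definite $\F$-programs with $t$ new atoms need size $\Omega(2^{n-2^t}/n^4)$ (Theorem~\ref{main}). For $n=2^{t+1}-1$, a single atom thus separates polynomial size from size about $2^{n/2}$. For $2^t=o(n)$ the bound is $2^{n-o(n)}$, which is essentially the cost of listing all stable models.

The constraints in that theorem are chosen at random and are not claimed to be efficiently computable. We therefore also study the case in which only monotone weight constraints are allowed. Here we give explicit hard programs, all of them positive disjunctive. Without new atoms, linear size can grow to $2^{\Omega(n)}$ (Theorem~\ref{strong}). With new atoms, we obtain a strict hierarchy that extends to $\log_2 n-O(\log\log n)$ of them (Theorem~\ref{hier}).

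Several ideas come from circuit complexity. The upper bound combines the pseudo-complements of Berkowitz \cite{ber} with the binary counter used by Markov \cite{mar} and Fischer \cite{fis} to save negation gates. The hierarchy parallels a result of Jukna \cite{juk} on circuits with few negations. The explicit bounds are reductions from monotone interpolation \cite{kra,pud}.

\section{Basic concepts and examples}

We recall what we need from \cite{mnt}. A \emph{monotone constraint} is an upward-closed family $C$ of sets of atoms. An \emph{ac-atom} is an expression $C(X)$, where $X$ is a finite set of atoms. A set $M$ satisfies it if $M\cap X\in C$. All constraints in this paper are monotone.

A \emph{weight constraint} consists of the sets whose total weight is at least a given bound, where atoms have non-negative real weights. We denote the class of these constraints by $\W$. If all weights are $1$ and the bound is an integer $k\geq 0$, we speak of a \emph{cardinality constraint} and write its ac-atoms as $kX$.

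An \emph{$\F$-program} is a finite set of clauses
\[
r=\quad A(X)\lar B_1(X_1),\ldots,B_i(X_i),\n(C_1(Y_1)),\ldots,\n(C_j(Y_j))
\]
with constraints from $\F$. We write $\hd(r)$ for the head, $\bd(r)$ for the body and $\hs(r)$ for the \emph{head set} $X$. For a set of clauses, $\hs$ denotes the union of their head sets. Models are defined by reading clauses as implications. A clause with an unsatisfiable head, such as $1\emptyset$, is a \emph{constraint clause}. A program without $\n$ is \emph{Horn}.

Let $P(M)$ be the set of clauses of $P$ whose bodies hold in $M$. The \emph{reduct} $P^M$ results from deleting the clauses that have a negative literal false in $M$, and then deleting the remaining negative literals. A model $M$ of $P$ is \emph{stable} if it is the union of the \emph{canonical computation}
\begin{equation}\label{canon}
X_0=\emptyset,\qquad X_{j+1}=\hs(P^M(X_j))\cap M.
\end{equation}
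We denote the family of stable models by $\SM(P)$.

An ac-atom $C(X)$ is \emph{definite} if $X$ is a minimal member of $C$. It then holds exactly in the supersets of $X$, and so it can be replaced by the cardinality atom $|X|X$. A program is \emph{definite} if all its heads are. The following facts, and the equivalence of (\ref{canon}) with the original definition of stability, come from \cite[Sections 6--8]{mnt}.

\begin{proposition}\label{facts}
\begin{enumerate}
\item Minimal models of Horn programs are stable.
\item If $Q$ is definite, then $Q^I$ has a least model $\Gamma_Q(I)$. It is the union of the increasing sequence $X_0=\emptyset$, $X_{j+1}=\hs(Q^I(X_j))$. The set $I$ is a stable model of $Q$ if and only if $I=\Gamma_Q(I)$.
\item A stable model remains stable when constraint clauses are deleted.
\end{enumerate}
\end{proposition}

The familiar minimality property of normal programs carries over.

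\begin{proposition}\label{minimal}
Every stable model of a definite program $Q$ is a minimal model of $Q$.
\end{proposition}
\begin{proof}
Let $I$ be stable and let $J\subseteq I$ be a model of $Q$. Then $J$ is a model of $Q^J$, and $Q^I\subseteq Q^J$. Thus, $I=\Gamma_Q(I)\subseteq J$.
\end{proof}

The \emph{size} $\|P\|$ of a program is the number of occurrences of ac-atoms in it. Each occurrence costs $1$, whatever its atom set and its constraint. A lower bound on size is therefore also a lower bound on the length of the program text.

\begin{definition}
Let $P$ be a program over a finite set $V$ of atoms. Let $Q$ be a program over $V\cup N$, where $N$ is a set of $t$ \emph{new atoms} disjoint from $V$. We say that $Q$ \emph{covers} $P$ if
\[
\SM(P)\subseteq\{I\cap V\colon I\in\SM(Q)\}.
\]
We call $Q$ a \emph{translation} of $P$ if $I\mapsto I\cap V$ is a bijection from $\SM(Q)$ to $\SM(P)$.
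\end{definition}

Our upper bound provides translations, while our lower bounds apply to all covering programs. By Proposition~\ref{facts}(3), the lower bounds remain true if constraint clauses are admitted in definite programs.

\begin{example}\label{ex}
Let $|V|=n$. Every subset of $V$ is a stable model of the clause $0V\lar$. In particular, there is a chain of $n+1$ stable models. By Proposition~\ref{minimal}, a definite covering program must extend them by pairwise different sets of new atoms. Thus, it needs $\lceil\log_2(n+1)\rceil$ new atoms, whatever its size.

No such argument applies to a nonempty antichain $\mathcal S$ of subsets of $V$. Let $Q$ consist of the clauses $|M|M\lar\n(1(V\setminus M))$, for $M\in\mathcal S$. Then $\Gamma_Q(I)$ is the union of the members of $\mathcal S$ that contain $I$, and so $\SM(Q)=\mathcal S$. This program has no new atoms and size at most $2^{n+1}$.
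\end{example}

\section{A translation with logarithmically many new atoms}

Suppose that we know that $|M|=k$. Then $a\in M$ if and only if $M$ satisfies $\n(k(V\setminus\{a\}))$. This literal lets a definite clause derive $a$ precisely when $a$ belongs to the candidate model, and so it simulates a choice. We use new atoms only to record $k$.

\begin{theorem}\label{upper}
Let $\F$ contain the cardinality constraints, and let $P$ be a nonempty $\F$-program over $n\geq1$ atoms. Let $t\leq\lceil\log_2(n+1)\rceil$, and assume that the stable models of $P$ have at most $2^t$ different cardinalities. Then $P$ has a translation into a definite $\F$-program with $t$ new atoms and of size $O(n^2\|P\|)$. In particular, $t=\lceil\log_2(n+1)\rceil$ always suffices.
\end{theorem}
\begin{proof}
Let $k_0>\cdots>k_{p-1}$ be the cardinalities of the stable models. Let $N=\{h_0,\ldots,h_{t-1}\}$ and $T=V\cup N$. For $j<p$, let $H_j$ consist of those $h_i$ for which the $i$th binary digit of $j$ is $1$. We call the sets $M\cup H_j$ with $M\subseteq V$ and $|M|=k_j$ \emph{admissible of type $j$}. Since $H_j\subseteq H_{j'}$ implies $j\leq j'$, the admissible sets form an antichain.

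For $a\in V\cup H_j$ we define a \emph{guard}
\[
G_{a,j}=\begin{cases}
\n(1(N\setminus H_j)),\ \n(k_j(V\setminus\{a\})) & \text{if } a\in V,\\
\n(1(N\setminus H_j)),\ \n((k_j+1)V) & \text{if } a\in H_j.
\end{cases}
\]
A set $I\subseteq T$ satisfies $G_{a,j}$ if and only if $I\cup\{a\}$ is contained in an admissible set of type $j$. By the antichain property, for admissible $I$ we have
\begin{equation}\label{guard}
a\in I\quad\text{if and only if}\quad I\models G_{a,j}\text{ for some }j.
\end{equation}

The program $Q$ consists of three groups of clauses:
\begin{enumerate}
\item $1\{h\}\lar G_{h,j}$, for $j<p$ and $h\in H_j$;
\item $1\{a\}\lar\bd(r),G_{a,j}$, for $j<p$, $r\in P$ and $a\in\hs(r)$;
\item the \emph{tests} $|T|T\lar\beta,\n(|T|T)$. Here $\beta$ ranges over the conjunctions $\bd(r),\n(\hd(r))$ with $r\in P$, and over the conjunctions
\[
|H|H,\ \n(1(N\setminus H)),\ kV,\ \n((k+1)V),
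\]
where $H\subseteq N$, $0\leq k\leq n$, and $(H,k)$ is not of the form $(H_j,k_j)$.
\end{enumerate}
It is definite and has size $O(n^2\|P\|)$. Let us call $I\subseteq T$ \emph{proper} if it satisfies none of the conjunctions $\beta$. Equivalently, $I$ is admissible and $I\cap V$ is a model of $P$.

We first show that every stable model $I$ of $Q$ is proper. If $I\neq T$, this holds because $I$ satisfies the tests. If $I=T$, no test survives in the reduct. Since $T\neq\emptyset$, some guard holds in $T$, and so $T$ is admissible. Then some $k_j$ equals $n$. Thus, $V$ is a stable model of $P$ and $T$ is proper.

Next, let $I$ be proper and let $M=I\cap V$. By (\ref{guard}), the first two groups contribute to $Q^I$ exactly the facts $1\{h\}\lar$ for $h\in I\cap N$, and the clauses $1\{a\}\lar\bd(r)$ for $r\in P^M$ and $a\in\hs(r)\cap M$. Their least model is $(I\cap N)\cup R$, where $R\subseteq M$ is the union of the computation (\ref{canon}). The body of any surviving test is false in $I$, and hence in every subset of $I$. It follows that $\Gamma_Q(I)=(I\cap N)\cup R$. Thus, $I$ is a stable model of $Q$ if and only if $M$ is a stable model of $P$. Since every stable model of $P$ has exactly one proper extension, the assertion follows.
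\end{proof}

For $t=\lceil\log_2(n+1)\rceil$, one need not know the cardinalities of the stable models. The list $n,n-1,\ldots,0$ serves as well. The set $T$ is then not admissible, so the case $I=T$ does not arise.

\section{A lower bound for abstract constraints}

Example~\ref{ex} leaves open the possibility that antichains need far fewer new atoms than Theorem~\ref{upper} uses. We will now show that they do not.

The proof exploits a difference in how programs reject a set. A general program can reject it because none of many clauses supports one of its atoms. A definite program must reject every proper subset of a stable model by a single violated clause (Proposition~\ref{minimal}). We arrange that a single clause can rule out only a few of the possible sources of support.

\begin{theorem}\label{main}
There is a constant $\varepsilon>0$ with the following property. For all $n$ and $t\geq0$ with $2^t<n$, there are a class $\F\supseteq\W$ of monotone constraints and an $\F$-program $P$ over $n$ atoms such that:
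\begin{enumerate}
\item $\|P\|=O(n^4)$ and $\SM(P)$ is a nonempty antichain;
\item every definite $\F$-program with $t$ new atoms that covers $P$ has size greater than $\varepsilon\,2^{n-2^t}/n^4$.
\end{enumerate}
\end{theorem}

We begin with the construction. Let $L=2^t$ and $m=4n^3$. The set $V$ consists of atoms $g,d_1,\ldots,d_L$ and a set $K$ of $k=n-L-1$ further atoms. A \emph{tag} is a subset of $K$ of cardinality $\lfloor k/2\rfloor$. There are at least $2^k/(k+1)\geq2^{n-L}/(2n)$ tags. For a tag $z$ and a \emph{level} $\ell\in\{0,\ldots,L\}$, we set
\[
D(z,\ell)=z\cup\{d_1,\ldots,d_\ell\}\qquad\text{and}\qquad M(z,\ell)=D(z,\ell)\cup\{g\}.
\]

Let $\Omega=\{0,\ldots,L\}\times\{1,\ldots,m\}$. For every tag $z$ we choose a function $\xi_z\colon\Omega\to\{0,1\}$ and a \emph{marked pair} $(\ell_z,i_z)\in\Omega$. All choices are uniform and independent. For $(\ell,i)\in\Omega$ and $\sigma\in\{0,1\}$, the constraint $C_{\ell,i,\sigma}$ is the upward closure of
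\[
\{D(z,\ell)\colon \xi_z(\ell,i)=\sigma\ \text{ or }\ (\ell_z,i_z)=(\ell,i)\}.
\]
The class $\F$ consists of these constraints and those in $\W$.

The program $P$ contains the choice clause $0(V\setminus\{g\})\lar$ and the constraint clauses
\[
\begin{array}{ll}
1\emptyset\lar\n(\lfloor k/2\rfloor K), & 1\emptyset\lar(\lfloor k/2\rfloor+1)K,\\
1\emptyset\lar\n(1\{g\}), & 1\emptyset\lar1\{d_{\ell+1}\},\n(1\{d_\ell\})\quad(1\leq\ell<L).
\end{array}
\]
It also contains, for every $(\ell,i)\in\Omega$, the clause
\begin{equation}\label{support}
1\{g\}\lar C_{\ell,i,0}(V),\ C_{\ell,i,1}(V),\ \n(1\{d_{\ell+1}\}),
\end{equation}
with the last literal omitted if $\ell=L$. Clearly, $\|P\|=O(n^4)$.

\begin{lemma}\label{models}
For every outcome of the choices, the stable models of $P$ are the sets $M(z,\ell_z)$. They form an antichain.
\end{lemma}
\begin{proof}
The models of $P$ are the sets $M(z,\ell')$. In the canonical computation for such a set, the choice clause yields $D(z,\ell')$. The clause (\ref{support}) survives in the reduct if and only if $\ell'\leq\ell$. Since $D(z,\ell')$ contains no tag other than $z$, it satisfies both positive literals of (\ref{support}) if and only if $\ell\leq\ell'$ and $(\ell,i)=(\ell_z,i_z)$. Thus, $g$ is derived if and only if $\ell'=\ell_z$. The last assertion holds because tags are pairwise incomparable.
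\end{proof}

Let us fix a set $N$ of $t$ new atoms. A \emph{scheme} is a program over $V\cup N$ with heads of the form $|X|X$, whose bodies use weight constraints and the \emph{symbols} $C_{\ell,i,\sigma}$. Each outcome of the random choices turns a scheme into a definite $\F$-program. We say that a scheme \emph{succeeds on $z$} if this program has a stable model $M(z,\ell_z)\cup H$ with $H\subseteq N$.

\begin{lemma}\label{fail}
Let $Q$ be a scheme of size at most $2^n$. The events that $Q$ succeeds on $z$, for different tags $z$, are independent. Each has probability at most $1-1/(4n)$.
\end{lemma}
\begin{proof}
By (\ref{canon}), the stability of a set depends only on the truth values of ac-atoms in its subsets. For subsets of $M(z,L)\cup N$, these values depend only on $\xi_z$ and $(\ell_z,i_z)$. This proves independence.

We now fix $z$. By the \emph{unmarked reading} of the symbols we mean the one obtained by ignoring the marked pair of $z$. In this reading, $M(z,\ell')\cup H$ satisfies $C_{\ell,i,\sigma}(X)$ if and only if
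\[
\ell\leq\ell',\qquad D(z,\ell)\subseteq X\qquad\text{and}\qquad\xi_z(\ell,i)=\sigma.
\]
Marking $(\ell,i)$ only removes the third condition for the two symbols $C_{\ell,i,0}$ and $C_{\ell,i,1}$.

For a clause $r\in Q$ and a level $\ell$, let $J(r,\ell)$ be the set of those $i$ for which the body of $r$ has a literal, positive or negative, on some $C_{\ell,i,\sigma}(X)$ with $D(z,\ell)\subseteq X$. In the unmarked reading, such a literal holds in $M(z,\ell)\cup H$ for exactly one value of $\xi_z(\ell,i)$, and that value does not depend on $H$. Thus, all these literals hold with probability at most $2^{-|J(r,\ell)|}$. We call $\xi_z$ \emph{good} if this happens for no pair $(r,\ell)$ with $|J(r,\ell)|>2n$. There are at most $n2^n$ pairs $(r,\ell)$, so $\xi_z$ is good with probability at least $1/2$.

Let us fix a good $\xi_z$ and a set $H\subseteq N$. We say that $H$ \emph{serves} $(\ell,i)$ if $M(z,\ell)\cup H$ is stable when $(\ell,i)$ is the marked pair. We claim that $H$ serves at most $m+2nL$ pairs.

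Assume that $H$ serves some pair, and let $(\ell^*,i^*)$ be one with the largest level. At most $m$ pairs have level $\ell^*$. Consider a level $\ell<\ell^*$. By Proposition~\ref{minimal}, when $(\ell^*,i^*)$ is marked, the set $M(z,\ell)\cup H$ violates some clause $r$. A mark at level $\ell^*$ changes no truth value in this set. Hence, the set violates $r$ in the unmarked reading, too. In particular, it satisfies the body of $r$ in that reading, and so $|J(r,\ell)|\leq2n$. If we now mark a pair $(\ell,i)$ with $i\notin J(r,\ell)$, no literal of $r$ changes its value in $M(z,\ell)\cup H$, and $r$ is still violated. Thus, $H$ serves at most $2n$ pairs of level $\ell$, and the claim follows.

There are $L$ sets $H$. Together they serve at most $Lm+2nL^2\leq(L+\frac12)m$ of the $(L+1)m$ pairs. The marked pair is independent of $\xi_z$. Consequently, given a good $\xi_z$, the scheme fails on $z$ with probability at least $1/(2(L+1))\geq1/(2n)$.
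\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (1) follows from Lemma~\ref{models}. For part (2), let $s=\varepsilon\,2^{n-L}/n^4$, where $\varepsilon\leq1$. By Lemma~\ref{fail}, a fixed scheme of size at most $s$ covers $P$ with probability at most
\[
\Bigl(1-\frac1{4n}\Bigr)^{2^{n-L}/(2n)}\leq\exp\Bigl(-\frac{2^{n-L}}{8n^2}\Bigr).
\]
There are $2^{O(n^2)}$ threshold functions of $n+t\leq2n$ variables \cite{mur}. There are $2^{O(n)}$ heads and $2^{O(n)}$ expressions $C_{\ell,i,\sigma}(X)$. Thus, if we identify equivalent weight atoms in the bodies, there are at most $\exp(cn^2s)$ schemes of size at most $s$, for an absolute constant $c$. For $\varepsilon<1/(8c)$, the union bound gives an outcome for which none of them covers $P$. Every definite $\F$-program over $V\cup N$ becomes an instance of a scheme once its heads are rewritten as cardinality atoms. This rewriting changes neither its size nor its stable models.
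\end{proof}

Theorems~\ref{upper} and~\ref{main} together locate the threshold exactly.

\begin{corollary}
Let $n=2^{t+1}-1$. With $t+1$ new atoms, every $\F$-program over $n$ atoms has a polynomial-size translation into a definite $\F$-program, for every class $\F\supseteq\W$ of monotone constraints. With $t$ new atoms, size $\Omega(2^{n/2}/n^4)$ is necessary for some such class and some program of size $O(n^4)$ whose stable models form an antichain.
\end{corollary}

\section{Positive disjunctive programs and monotone separators}

We now turn to explicit programs and to the class $\W$. A propositional clause $a_1\vee\cdots\vee a_i\vee\neg b_1\vee\cdots\vee\neg b_j$ has the same models as the program clause
\[
1\{a_1,\ldots,a_i\}\lar1\{b_1\},\ldots,1\{b_j\}.
\]
We call programs built of such clauses \emph{positive disjunctive}, allowing $i=0$. This is the encoding of disjunctive programs used in \cite[Section 10]{mnt}. If the models of a CNF formula form an antichain, then all of them are minimal. By Proposition~\ref{facts}(1), they are exactly the stable models of the corresponding program. They are also its possible models and its answer sets, when it is read as a disjunctive program.

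We will obtain such formulas from instances of monotone interpolation.

\begin{definition}
Let $Z$, $Z_\alpha$ and $Z_\beta$ be disjoint sets of atoms. A \emph{split pair} consists of satisfiable CNF formulas $\alpha$ over $Z\cup Z_\alpha$ and $\beta$ over $Z\cup Z_\beta$ such that $A\cap Z\not\subseteq B\cap Z$ whenever $A\models\alpha$ and $B\models\beta$. A \emph{separator} is a monotone Boolean function of subsets of $Z$ that is $1$ on all these sets $A\cap Z$ and $0$ on all these sets $B\cap Z$.
\end{definition}

Given a split pair, we introduce further atoms $p'$, $p''$, $\on$ and $\hi$, and set
\[
\Lambda_\alpha=Z_\alpha\cup\{p'\colon p\in Z\cup Z_\alpha\}\cup\{\on\},\qquad
\Lambda_\beta=Z_\beta\cup\{p''\colon p\in Z\cup Z_\beta\}\cup\{\hi\}.
\]
The \emph{block} of the pair is $Z\cup\Lambda_\alpha\cup\Lambda_\beta$. We denote its cardinality by $b$. Every model $A$ of $\alpha$ determines a \emph{low} set
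\[
A\cup\{p'\colon p\in(Z\cup Z_\alpha)\setminus A\}\cup\{\on\},
\]
and every model $B$ of $\beta$ determines a \emph{high} set
\[
B\cup\{p''\colon p\in(Z\cup Z_\beta)\setminus B\}\cup\{\hi\}\cup\Lambda_\alpha.
\]

\begin{lemma}\label{block}
\begin{enumerate}
\item All low sets have the same cardinality, and so do all high sets. Together they form an antichain.
\item The empty set, the low sets and the high sets are the models of a CNF formula whose length is linear in $b$ plus the lengths of $\alpha$ and $\beta$.
\item If a monotone Boolean function $f$ is $1$ on low sets and $0$ on high sets, then $X\mapsto f(X\cup\Lambda_\alpha)$ is a separator.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The statement about cardinalities is evident. No high set is contained in a low one, because of the atom $\hi$. No low set is contained in a high one, by the definition of a split pair.

(2) We take the conjunction of three implications. If $\on$ is false, then all atoms are false. If $\on$ is true and $\hi$ is false, then $\alpha$ holds, each $p'$ is the negation of $p$, and all atoms of $\Lambda_\beta$ are false. If $\hi$ is true, then $\beta$ holds, each $p''$ is the negation of $p$, and all atoms of $\Lambda_\alpha$ are true. Each premise adds at most two literals to each clause of its conclusion.

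(3) The set $(A\cap Z)\cup\Lambda_\alpha$ contains the low set determined by $A$. The set $(B\cap Z)\cup\Lambda_\alpha$ is contained in the high set determined by $B$.
\end{proof}

\section{Weight constraints without new atoms}

To obtain a bound exponential in the number of atoms, we need a split pair of linear length whose separators have exponential monotone formula size. Pitassi and Robere \cite{pr} first proved monotone formula bounds of this strength for an explicit function. They used the rank method of Razborov \cite{raz} with a gadget of constant size. The next lemma is a variant of their result, with an equality gadget as in \cite{dr}. We include a proof because we need this particular form.

\begin{lemma}\label{rank}
For every sufficiently large odd $\nu$, there is a split pair with $\Theta(\nu)$ atoms and of length $O(\nu)$ such that every monotone formula computing a separator has at least $2^\nu$ leaves.
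\end{lemma}
\begin{proof}
For a set $S$ of vertices of a graph, let $\delta(S)$ be the set of edges leaving $S$. There is a constant $\gamma>0$ such that, for all large odd $\nu$, some connected $4$-regular graph on $\nu$ vertices has $|\delta(S)|\geq\gamma\nu$ whenever $|S|=(\nu-1)/2$ \cite{bol}. Any such graph will do. Let $E$ be its set of $2\nu$ edges, and let $E_v$ be the set of edges at a vertex $v$. We fix an integer $q$ with $q^\gamma\geq16$.

Let $Z$ consist of the pairs $(v,\lambda)$, where $v$ is a vertex and $\lambda\colon E_v\to\{1,\ldots,q\}$. For labelings $\sigma,\tau\colon E\to\{1,\ldots,q\}$, we define
\begin{align*}
X_\sigma&=\{(v,\lambda)\colon\lambda\text{ is the restriction of }\sigma\text{ to }E_v\},\\
Y_\tau&=\{(v,\lambda)\colon\lambda\text{ agrees with }\tau\text{ on an odd number of edges}\}.
\end{align*}
Since $\nu$ is odd, the edges on which $\sigma$ and $\tau$ agree cannot give every vertex an odd degree. Thus, $X_\sigma\not\subseteq Y_\tau$. Let $\alpha$ say that $Z_\alpha$ encodes a labeling $\sigma$, with $q$ atoms for each edge, and that the true atoms of $Z$ are those in $X_\sigma$. Let $\beta$ say the same of $Z_\beta$, $\tau$ and $Y_\tau$. Both formulas are conjunctions of $O(\nu)$ conditions on a bounded number of atoms. They form a split pair of the required length.

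Let $\chi_e(\sigma,\tau)$ be $-1$ if $\sigma(e)=\tau(e)$, and $1$ otherwise. We consider the real matrix
\[
R(\sigma,\tau)=\sum_{|S|<\nu/2}(-1)^{|S|}\prod_{e\notin\delta(S)}\chi_e(\sigma,\tau).
\]
Let $\mathbf I$ and $\mathbf J$ be the identity and the all-ones matrix of order $q$. Up to sign, the term for $S$ is a tensor product with a factor $\mathbf J$ for each edge in $\delta(S)$ and a factor $\mathbf J-2\mathbf I$ for each other edge. Its rank is at most $q^{2\nu-|\delta(S)|}$.

The projection $\Pi=\mathbf I-\mathbf J/q$ satisfies $\Pi\mathbf J\Pi=0$ and $\Pi(\mathbf J-2\mathbf I)\Pi=-2\Pi$. Since the graph is connected, multiplying $R$ on both sides by $\Pi^{\otimes E}$ annihilates all terms except the one for $S=\emptyset$. Hence, $R$ has rank at least $(q-1)^{2\nu}$.

Suppose that $\sigma$ and $\tau$ agree on an even number of edges at $v$, that is, $\prod_{e\in E_v}\chi_e(\sigma,\tau)=1$. For $v\notin S$, the set $\delta(S\cup\{v\})$ is the symmetric difference of $\delta(S)$ and $E_v$. Thus, the terms for $S$ and $S\cup\{v\}$ cancel whenever both are present. It follows that $R(\sigma,\tau)=R_v(\sigma,\tau)$, where $R_v$ is the sum of the terms with $v\notin S$ and $|S|=(\nu-1)/2$. The rank of $R_v$ is at most $2^\nu q^{2\nu-\gamma\nu}$.

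Finally, consider a monotone formula with $u$ leaves that computes a separator. Starting from the root, we split the rows at each disjunction according to a subformula true in $X_\sigma$. We split the columns at each conjunction according to a subformula false in $Y_\tau$. This partitions $R$ into at most $u$ submatrices. For each of them, some atom $(v,\lambda)$ lies in $X_\sigma\setminus Y_\tau$ for all its entries $(\sigma,\tau)$, and so it is also a submatrix of $R_v$. By the subadditivity of rank,
\[
u\geq\frac{(q-1)^{2\nu}}{2^\nu q^{2\nu-\gamma\nu}}\geq\frac{q^{\gamma\nu}}{2^{3\nu}}\geq2^\nu.\qedhere
\]
\end{proof}

A recursive program need not correspond to a small formula. We get around this by making the very first step of a computation hard.

\begin{theorem}\label{strong}
For infinitely many $n$, there is a positive disjunctive program $P$ over $n$ atoms, of size $O(n)$, such that $\SM(P)$ is an antichain and every definite $\W$-program without new atoms that covers $P$ has size $2^{\Omega(n)}$.
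\end{theorem}
\begin{proof}
We take two copies of the block of the pair from Lemma~\ref{rank}, so that $n=\Theta(\nu)$. We write sets of atoms as pairs, with one component for each copy. Let $\mathcal S$ consist of the sets
\[
(x,\emptyset),\qquad(\emptyset,x),\qquad(y_1,y_2),
\]
where $x$ is low and $y_1,y_2$ are high. By Lemma~\ref{block}(1), $\mathcal S$ is an antichain. It is defined by two copies of the formula from Lemma~\ref{block}(2), together with a condition on the two copies of $\on$ and $\hi$. Let $P$ be the corresponding program, so that $\SM(P)=\mathcal S$.

Let $Q$ be a definite $\W$-program without new atoms that covers $P$. We call a clause of $Q$ \emph{initial} if its head set is nonempty and all positive literals of its body hold in $\emptyset$. For an initial clause $r$, let $g_r$ be the disjunction of the ac-atoms that occur negated in its body. The function $g_r$ is monotone, and a set satisfies $\bd(r)$ if and only if $g_r$ is $0$ on it.

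Let $Q_1$ consist of the initial clauses whose head sets meet the second block, and $Q_2$ of those whose head sets meet the first block. We define
\[
f_1(x)=\bigwedge_{r\in Q_1}g_r(x,\emptyset),\qquad f_2(x)=\bigwedge_{r\in Q_2}g_r(\emptyset,x).
\]
If $x$ is low, then $(x,\emptyset)$ is a model of $Q$ that satisfies no head in $Q_1$. Thus, $f_1(x)=1$. In the same way, $f_2(x)=1$.

Suppose that $f_1(y_1)=f_2(y_2)=1$ for some high sets $y_1$ and $y_2$. By monotonicity, $g_r(y_1,y_2)=1$ for every initial clause $r$. Then no initial clause survives in the reduct with respect to $(y_1,y_2)$, and $\Gamma_Q(y_1,y_2)=\emptyset$. This contradicts the stability of $(y_1,y_2)$. Hence, one of $f_1$ and $f_2$ is $0$ on all high sets.

By Lemma~\ref{block}(3), there is a separator that is a conjunction of disjunctions of threshold functions with non-negative weights, with at most $\|Q\|$ such functions in all. Beimel and Weinreb \cite{bw} proved that every such function of $n$ variables has a monotone circuit of polynomial size, unbounded fan-in and depth $O(\log n)$. It therefore has a monotone formula with $n^{O(\log n)}$ leaves. Lemma~\ref{rank} now gives $\|Q\|\geq2^\nu/n^{O(\log n)}=2^{\Omega(n)}$.
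\end{proof}

By Example~\ref{ex}, the bound is optimal up to the constant in the exponent. Normal programs are a special case of definite $\W$-programs \cite[Section 8]{mnt}. Thus, eliminating disjunction without new atoms can take size $2^{\Omega(n)}$ under both the possible-model and the answer-set semantics, and monotone weight constraints in the bodies do not prevent this.

\section{Weight constraints with new atoms}

Once new atoms are allowed, the first step of a computation can be easy, and we must consider the whole computation. A \emph{monotone real circuit} is a circuit whose gates compute nondecreasing real functions of at most two arguments. Such a circuit evaluates a weight atom with linearly many gates.

\begin{lemma}\label{circuit}
Let $Q$ be a nonempty definite $\W$-program over $V\cup N$, where $|N|\leq|V|=n$, and let $H\subseteq N$. There is a monotone real circuit of size $O(n^2\|Q\|)$ that, on input $M\subseteq V$, computes for each atom $a$ the truth value of $a\notin\Gamma_Q(M\cup H)$.
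\end{lemma}
\begin{proof}
The sequence $(X_j)$ from Proposition~\ref{facts}(2), for $I=M\cup H$, is constant after $2n$ steps. We have $a\notin X_{j+1}$ if and only if every clause with $a$ in its head set has a negated ac-atom that is true in $M\cup H$, or a positive body ac-atom that is false in $X_j$. Conditions of the first kind are monotone threshold functions of $M$. Conditions of the second kind are monotone threshold functions of the truth values of $a'\notin X_j$. Thus, each step takes $O(n\|Q\|)$ gates.
\end{proof}

We will use the following result of Pudl\'ak \cite{pud}. Let $\kappa=\lfloor\frac18(m/\log m)^{2/3}\rfloor$. Consider a monotone real circuit whose inputs are the edges of a graph on $m$ vertices. If it outputs $1$ on all $\kappa$-cliques and $0$ on all complete $(\kappa-1)$-partite graphs, then its size is $2^{\Omega((m/\log m)^{1/3})}$.

Let $Z$ be the set of possible edges. Let $\alpha$ say that $Z_\alpha$ encodes a list of $\kappa$ distinct, pairwise adjacent vertices. Let $\beta$ say that $Z_\beta$ encodes a proper coloring with $\kappa-1$ colors. With the usual unary encodings, this is a split pair of length $O(m^4)$, and $b=\Theta(m^2)$. Pudl\'ak's bound applies to all its separators.

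\begin{theorem}\label{hier}
For every $t\geq0$ and every sufficiently large $m$, there is a positive disjunctive program $P$ over $n=\Theta(2^tm^2)$ atoms, of size $O(n^2)$, such that $\SM(P)$ is an antichain and:
\begin{enumerate}
\item $P$ has a translation into a definite program with cardinality constraints, with $t+1$ new atoms and of size $O(n^4)$;
\item every definite $\W$-program with $t$ new atoms that covers $P$ has size at least $2^{\Omega((m/\log m)^{1/3})}/n^7$.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $L=2^t$ copies of the block of the pair just described, so that $n=Lb$. We write $\hi_j$ for the atom $\hi$ of the $j$th copy. A set has \emph{level} $\ell$, where $0\leq\ell\leq L$, if its first $\ell$ components are high and the others are low. By Lemma~\ref{block}(1), the sets of all levels form an antichain. They are defined by $L$ copies of the formula from Lemma~\ref{block}(2), all copies of the atom $\on$, and the implications from $\hi_{j+1}$ to $\hi_j$. Let $P$ be the corresponding program. Its size is $O(Lm^4)=O(n^2)$. Its stable models have at most $L+1\leq2^{t+1}$ cardinalities, so (1) follows from Theorem~\ref{upper}.

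For (2), let $Q$ be a definite $\W$-program that covers $P$ with a set $N$ of $t$ new atoms. For $0\leq\ell\leq L$, let $\Phi_\ell(M)$ be the number of sets $H\subseteq N$ such that
\[
\{\hi_1,\ldots,\hi_\ell\}\not\subseteq\Gamma_Q(M\cup H).
\]
Thus, $\Phi_0=0$. We also let $\Phi_{L+1}$ count all sets $H$, so that $\Phi_{L+1}=L$. By Lemma~\ref{circuit}, each $\Phi_\ell$ has a monotone real circuit of size $O(Ln^2\|Q\|)$.

Let $M$ have level $\ell$. Every $H$ counted by $\Phi_\ell(M)$ is counted by $\Phi_{\ell+1}(M)$. Moreover, there is an $H$ with $\Gamma_Q(M\cup H)=M\cup H$, and it is counted only by the latter. Hence,
\begin{equation}\label{step}
\Phi_{\ell+1}(M)-\Phi_\ell(M)\geq1.
\end{equation}
Given low sets $x_1,\ldots,x_L$ and high sets $y_1,\ldots,y_L$, we define
\[
M_\ell=(y_1,\ldots,y_\ell,x_{\ell+1},\ldots,x_L).
\]
Adding the inequalities (\ref{step}) for $M_0,\ldots,M_L$ and subtracting $\Phi_{L+1}-\Phi_0=L$, we obtain
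\begin{equation}\label{sum}
\sum_{\ell=1}^L\bigl(\Phi_\ell(M_{\ell-1})-\Phi_\ell(M_\ell)\bigr)\geq1.
\end{equation}

We turn this small advantage into a separator by a minimax argument, as in the proof of the hard-core lemma \cite{imp}. Let $\Psi$ be the finite set of functions obtained from some $\Phi_\ell$, $1\leq\ell\leq L$, by fixing all components except the $\ell$th. Let $\mu$ be any distribution on pairs $(x,y)$ of a low and a high set. We draw the pairs $(x_j,y_j)$ independently from $\mu$. Some term of (\ref{sum}) has expectation at least $1/L$. Its two arguments differ only in the $\ell$th component, where they are $x_\ell$ and $y_\ell$. Fixing the other pairs suitably, we find $\varphi\in\Psi$ with
\[
\mathbb E_{(x,y)\sim\mu}[\varphi(x)-\varphi(y)]\geq1/L.
\]
By the minimax theorem, there is a distribution on $\Psi$ such that $\mathbb E_\varphi[\varphi(x)-\varphi(y)]\geq1/L$ for every low $x$ and every high $y$.

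Let $\psi$ be the sum of $4bL^4$ independent samples from that distribution. Each difference $\varphi(x)-\varphi(y)$ lies in $[-L,L]$. By Hoeffding's inequality, for fixed $x$ and $y$ the probability that $\psi(x)\leq\psi(y)$ is at most $e^{-2b}<4^{-b}$. There are at most $4^b$ pairs $(x,y)$. Thus, for some choice of the samples, $\psi(x)>\psi(y)$ holds for all of them.

Comparing $\psi$ with its minimum over the low sets gives a monotone function that is $1$ on low sets and $0$ on high sets. By Lemma~\ref{block}(3), some separator has a monotone real circuit of size $O(bL^5n^2\|Q\|)=O(n^7\|Q\|)$. The assertion follows from Pudl\'ak's bound.
\end{proof}

For every fixed $t$, the theorem separates $t+1$ new atoms from $t$ by a gap of $2^{n^{\Omega(1)}}$. At the other extreme, let $m=t^4$. Then $n=\Theta(2^tt^8)$, and the bound in (2) is still superpolynomial in $n$.

\begin{corollary}
There is a family of positive disjunctive programs of polynomial size, whose stable models form antichains, for which polynomial-size translations into definite $\W$-programs need at least $\log_2n-8\log_2\log_2n-O(1)$ new atoms.
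\end{corollary}

\section{Discussion}

Constraint atoms in the heads allow stable models to be nested. Our results show that they also make programs exponentially shorter when no nesting occurs. The definite fragment of \cite{mnt} is therefore not a concise substitute for the whole formalism over the same atoms. With cardinality constraints and $\lceil\log_2(n+1)\rceil$ new atoms, it is. The lower bounds assume neither that the translation is modular nor that it is efficiently computable.

New atoms play a role here that resembles the role of negation gates in circuits, where the same number $\lceil\log_2(n+1)\rceil$ appears \cite{mar,fis}. The analogy has limits. Karde\c{s} \cite{kar} showed that, for monotone functions with polynomial-size circuits, any constant number of these negations can be saved at polynomial cost. For antichains and abstract constraints, Theorem~\ref{main} shows that saving even one atom can have exponential cost.

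We leave two questions open. First, the exact threshold in Theorem~\ref{main} relies on random constraints. For weight constraints alone, we have determined the number of new atoms needed for antichains only up to an additive term $O(\log\log n)$. Second, the exponent $n-2^t$ in Theorem~\ref{main} is asymptotically optimal when $2^t=o(n)$. We do not know whether it is optimal when $2^t$ is a constant fraction of $n$.

\end{document}
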